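# Diagnostic Checking for Wasserstein Autoregression with Few Observations per Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Jiang, Li and Shao (2025) derived the limit law of residual autocorrelations in the first-order autoregressive transport model with exactly observed maps, and left estimated maps open. We treat the case in which the barycenter is unknown and each of $n$ distributions is seen only through $2N$ independent draws. The distributions are atomless with full support on a known compact interval, and no differentiability is assumed. We construct an estimator and residual autocovariances that are asymptotically normal at rate $\sqrt n$ whenever $N$ diverges, however slowly. They are then asymptotically equivalent to their full-data versions. Normality also holds for each fixed $N\ge1$, provided some expected order statistic varies over time. The portmanteau statistic has a chi-square limit if the limiting covariance is nonsingular, which we prove for fixed $N$ when the coefficient is positive or lag one is omitted. For observed maps, we remove the contraction and derivative assumptions of Dai et al., correct their limit at coefficient zero, and give a counterexample to the identity behind their sample-splitting test.

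## 1 Introduction

Time series of probability distributions arise when a population is surveyed repeatedly, or when frequent measurements are grouped by period. House prices and summer temperatures are typical examples. In such applications one observes a finite sample from each distribution, and the center around which the distributions fluctuate is unknown.

Several autoregressive models are available for these data. Zhang et al. (2022) and Chen et al. (2023) work in a tangent space of the Wasserstein space. The former prove asymptotic normality with an estimated barycenter, for additive innovations and completely observed densities. Zhu and Müller (2023) introduced the autoregressive transport map (ATM) model, in which innovations act by composition, and Ghodrati and Panaretos (2024) added a functional intercept. For sampled data, Zhu and Müller obtain the rate $O_p(n^{-1/2}+\tau)$, where $\tau$ is the mean $L_1$ error of the estimated maps. Even if $\tau$ is of order $N^{-1/2}$, this bound gives the parametric rate only when $N$ is at least of order $n$. When $N$ is fixed, the empirical barycenter is itself generally inconsistent (Bigot et al., 2018; Peng et al., 2026).

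Diagnostic checking for the ATM model was initiated by Dai, Jiang, Li and Shao (2025), hereafter DJLS. They give a central limit theorem for residual autocorrelations in the manner of McLeod (1978), and a sample-splitting version following Davis and Fernandes (2025). They assume exactly observed maps, hence a known barycenter, together with a contraction condition and a moment bound on derivatives. Estimated or partially observed maps are left for future work. Their sample-splitting test also rests on an identity that they examine only numerically; Tao et al. (2026) call its Euclidean analogue score alignment. We make three contributions, all for the first-order model with continuous, strictly increasing maps and a fixed number of lags.

(a) We prove central limit theorems for an estimator and for residual autocovariances when the barycenter is unknown and there are $2N$ draws per period (Theorems 3.1 and 4.1). No relation between $N$ and $n$ is needed. Two draws per period suffice if the mean of the distribution varies over time. If $N\to\infty$, sampling has no first-order effect.

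(b) We show that a nondegenerate ATM model centered at its barycenter has a nonnegative coefficient (Proposition 3.1), so (a) covers every coefficient that can occur. We also show that estimating the barycenter can change the limiting covariance (Proposition 4.2).

(c) For observed maps, we prove the limit theorems of DJLS at every nonzero coefficient without their two assumptions, and we allow martingale difference innovations. At coefficient zero their stated limit fails, and we find the correct one (Theorem 4.2). Their sample-splitting identity can fail even for analytic innovations (Proposition 4.2).

The main device is to write each residual autocovariance as a Stieltjes integral of an additive residual. All compositions and inversions then sit in the integrator, which depends only on the past and is Lipschitz in the parameters. We compute the integrand from one half of each sample and the integrator from the other. Using a second measurement as an instrument is classical (Fuller, 1987), and the integral representation makes it applicable here. The paper is theoretical, and all proofs are in the Appendix.

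We write $\mathrm{id}$ for the identity map, $\langle\cdot,\cdot\rangle$ for the inner product of $L_2[0,1]$, $\|\cdot\|_p$ for the $L_p$ norm, and $\mathrm{TV}$ for total variation. Integrals without limits are over $[0,1]$. Sums over $i$ use all indices up to $n$ for which the summand is available.

## 2 Background on transport maps

After rescaling, the sample space is $[0,1]$. As in Ghodrati and Panaretos (2024), let $\mathcal T$ be the set of continuous, strictly increasing maps of $[0,1]$ onto itself. A probability measure has its quantile function in $\mathcal T$ exactly when it is atomless with full support. The optimal map between measures with quantile functions $p$ and $z$ is $z\circ p^{-1}$, and their Wasserstein distance is $\|z-p\|_2$. The barycenter of a random measure is therefore obtained by averaging quantile functions.

For $T\in\mathcal T$ put $S^+(T)=T-\mathrm{id}$ and $S^-(T)=\mathrm{id}-T^{-1}$. Let $s(a)=+$ for $a\ge0$ and $s(a)=-$ otherwise. The contraction of Zhu and Müller (2023) is
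$$[a\odot T]=\mathrm{id}+aS^{s(a)}(T),\qquad -1\le a\le1 .$$

**Lemma 2.1.** *For $T\in\mathcal T$, the functions $S^\pm=S^\pm(T)$ have the same sign at every point, and*
$$\|S^-\|_2=\|S^+\|_2,\qquad \langle \mathrm{id},S^--S^+\rangle=\tfrac12\|S^+\|_2^2 .$$

For $p,z,p'\in\mathcal T$ define
$$W[p,z,p'](u)=\int_0^{p(u)}\{z\circ p'^{-1}(x)-x\}\,dx .$$

**Lemma 2.2.** *We have $\mathrm{TV}(W[p,z,p'])\le1$, and for continuous $f$,*
$$\int f\,dW[p,z,p']=\langle f\circ p^{-1},\,z\circ p'^{-1}-\mathrm{id}\rangle .\tag{1}$$
*Moreover,*
$$\|W[p_1,z_1,p_1']-W[p_2,z_2,p_2']\|_\infty\le\|p_1-p_2\|_\infty+\|z_1-z_2\|_\infty+\|p_1'-p_2'\|_\infty .\tag{2}$$

If $f$ and $V$ are continuous with bounded variation and $f(0)=f(1)=0$, integration by parts gives
$$\Big|\int f\,dV\Big|\le\min\{\|f\|_\infty \mathrm{TV}(V),\ \mathrm{TV}(f)\|V\|_\infty\}.\tag{3}$$
Inequalities (2) and (3) take the place of differentiability throughout.

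## 3 ATM model and estimation

### 3.1 The model

The ATM(1) model with coefficient $\alpha_0\in(-1,1)$ is
$$T_i=T_{\epsilon_i}\circ A_i,\qquad A_i=[\alpha_0\odot T_{i-1}].\tag{4}$$
Write $e_i=T_{\epsilon_i}-\mathrm{id}$, $S_i^\pm=S^\pm(T_i)$, $\mathcal F_i=\sigma(T_j:j\le i)$ and $\Xi=\mathbb E\|S_i^+\|_2^2$.

**Assumption 3.1.** The sequence $(T_i)_{i\in\mathbb Z}$ is stationary and ergodic in $\mathcal T$, with $\Xi>0$. It satisfies (4) with $\mathbb E\{T_{\epsilon_i}(x)\mid\mathcal F_{i-1}\}=x$ for all $x$.

We call the model *barycentric* if $T_i=Q_i\circ Q^{-1}$, where $Q_i\in\mathcal T$ is the quantile function of the $i$th distribution $\mu_i$ and $Q=\mathbb EQ_i$. This is the formulation in DJLS, and it entails $\mathbb ET_i=\mathrm{id}$.

**Proposition 3.1.**

*(i) Let the $T_{\epsilon_i}\in\mathcal T$ be i.i.d. with mean $\mathrm{id}$, and not almost surely equal to $\mathrm{id}$. For every $\alpha_0\in(-1,1)$, the contraction condition of DJLS holds, and (4) has a unique causal stationary solution. This solution satisfies Assumption 3.1.*

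*(ii) Under Assumption 3.1, $\mathbb ET_i=\mathrm{id}$ if and only if $\alpha_0\ge0$.*

By (ii), the barycentric model requires $\alpha_0\in[0,1)$. Negative coefficients remain meaningful when the $T_i$ are increments, or transports from some other reference measure.

### 3.2 Estimation

Given all the distributions, we observe two independent i.i.d. samples of size $N$ from each $\mu_i$, independently over $i=1,\dots,n$. Let $X_{i,(1)}<\dots<X_{i,(N)}$ be the first sample. Let $Y_i\in\mathcal T$ interpolate linearly between the points
$$(0,0),\qquad \big(j/(N+1),\,X_{i,(j)}\big)\ \ (1\le j\le N),\qquad (1,1).$$
Define $Z_i$ in the same way from the second sample. We allow $N=\infty$, meaning $Y_i=Z_i=Q_i$. With $\bar Y$ and $\bar Z$ the averages over $i\le n$, our estimator is
$$\tilde\alpha_n=\frac{\sum_i\int(Y_i-\bar Y)(Z_{i-1}-\bar Z)\,d\bar Z}{\sum_i\int(Y_{i-1}-\bar Y)(Z_{i-1}-\bar Z)\,d\bar Z}.\tag{5}$$
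For $N=\infty$, this is the positive-branch least squares estimator of Zhu and Müller (2023), computed from the estimated maps $Q_i\circ\bar Z^{-1}$.

Suppressing the dependence on $N$ where convenient, put
$$B_i=\mathbb E(Y_i\mid\mu_i),\qquad q=\mathbb EY_i,\qquad \Xi_N=\mathbb E\int(B_i-q)^2\,dq,$$
$$r_i=Y_i-(1-\alpha_0)q-\alpha_0Y_{i-1}.$$

**Assumption 3.2.** The sequence $N=N_n\in\{1,2,\dots,\infty\}$ is constant or tends to infinity, and its limit $N_*$ satisfies $\Xi_{N_*}>0$.

Since $\Xi_N\to\Xi_\infty=\Xi$, positivity is automatic for infinite or sufficiently large $N_*$. For finite $N$, it says that some $\mathbb E(X_{i,(j)}\mid\mu_i)$ is not almost surely constant. These $N$ variables average to the mean of $\mu_i$. Hence $\Xi_N>0$ for every $N\ge1$ if that mean is not almost surely constant.

**Theorem 3.1.** *In the barycentric model, under Assumptions 3.1 and 3.2,*
$$\sqrt n(\tilde\alpha_n-\alpha_0)=\frac1{\sqrt n}\sum_i\psi_{i,0}+o_p(1),\qquad \psi_{i,0}=\Xi_N^{-1}\int r_i\,(Z_{i-1}-q)\,dq .$$
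*The limit law is centered normal with variance $\mathbb E(\psi_{i,0}^2+2\psi_{i,0}\psi_{i-1,0})$, evaluated at $N=N_*$.*

The second sample removes an attenuation bias. If $Z$ is replaced by $Y$ in (5) and $N<\infty$ is fixed, the estimator converges to $\alpha_0\Xi_N/\{\Xi_N+\mathbb E\int(Y_i-B_i)^2dq\}$ instead of $\alpha_0$.

## 4 Diagnostic Tests

### 4.1 Residuals and autocovariances

Fix $K\ge1$. For $\theta=(a,p)\in[0,1]\times\mathcal T$, let $P_i(\theta)=(1-a)p+aZ_{i-1}$ be the predicted quantile function, and set
$$W_{i,0}(\theta)=W[p,Z_{i-1},p],\qquad W_{i,k}(\theta)=W[P_i(\theta),Z_{i-k},P_{i-k}(\theta)]\quad(1\le k\le K).$$
Let $\tilde\theta=(\tilde a,\bar Z)$, where $\tilde a$ is $\tilde\alpha_n$ truncated to $[0,1]$. Write $\tilde W_{i,k}=W_{i,k}(\tilde\theta)$ and $\tilde r_i=Y_i-\bar Y-\tilde\alpha_n(Y_{i-1}-\bar Y)$.

**Definition 4.1.** The residual autocovariances are
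$$\tilde\gamma_n(k)=\frac1n\sum_i\int\tilde r_i\,d\tilde W_{i,k},\qquad \tilde\gamma_n=(\tilde\gamma_n(1),\dots,\tilde\gamma_n(K))^\top .$$

This extends the definition of DJLS. Suppose $N=\infty$ and $\tilde\alpha_n\in[0,1]$, and let $\tilde T_i=Q_i\circ\bar Z^{-1}$. Their centered residual map is
$$\tilde e_i=\tilde T_i\circ[\tilde\alpha_n\odot\tilde T_{i-1}]^{-1}-\mathrm{id}=Q_i\circ P_i(\tilde\theta)^{-1}-\mathrm{id},$$
and (1) gives $\tilde\gamma_n(k)=n^{-1}\sum_i\langle\tilde e_i,\tilde e_{i-k}\rangle$. We omit division by the lag-zero term, since it cancels in the test statistic.

### 4.2 Portmanteau Test

Let $\theta_0=(\alpha_0,q)$ and, for $0\le k\le K$,
$$W_{i,k}=W_{i,k}(\theta_0),\qquad w_k=\mathbb EW_{i,k},\qquad D_k=\mathbb E\int(Y_{i-1}-q)\,dW_{i,k}.$$
Then $w_0=0$ and $D_0=\Xi_N$. Define
$$V_{i,0}=W_{i,0}/D_0,\qquad V_{i,k}=W_{i,k}-w_k-D_kV_{i,0}\ \ (k\ge1),\qquad \psi_{i,k}=\int r_i\,dV_{i,k}.\tag{6}$$
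The term $w_k$ accounts for the unknown barycenter, and $D_kV_{i,0}$ for the unknown coefficient. With $\psi_i=(\psi_{i,1},\dots,\psi_{i,K})^\top$, put
$$\Sigma_N=\mathbb E\big(\psi_i\psi_i^\top+\psi_i\psi_{i-1}^\top+\psi_{i-1}\psi_i^\top\big).\tag{7}$$

To estimate $\Sigma_N$, replace $r_i$, $W_{i,k}$ and $Y_{i-1}-q$ in these definitions by $\tilde r_i$, $\tilde W_{i,k}$ and $Y_{i-1}-\bar Y$, and replace expectations by sample averages. Then replace the eigenvalues by their absolute values, and call the result $\tilde\Sigma$. For a nonempty set of lags $I\subset\{1,\dots,K\}$, the test statistic is
$$J_n=n\,\tilde\gamma_{n,I}^\top(\tilde\Sigma_I)^{-1}\tilde\gamma_{n,I}.$$
The subscript $I$ selects a subvector or principal submatrix, and $J_n=\infty$ if $\tilde\Sigma_I$ is singular.

**Theorem 4.1.** *Consider the barycentric model under Assumptions 3.1 and 3.2, with $K$ fixed.*

*(a) As $n\to\infty$, $\sqrt n\,\tilde\gamma_n\to_d\mathcal N(0,\Sigma_{N_*})$ and $\tilde\Sigma\to_p\Sigma_{N_*}$.*

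*(b) If $(\Sigma_{N_*})_I$ is nonsingular, then $J_n\to_d\chi^2_{|I|}$. For $N_*<\infty$, this matrix is nonsingular whenever $\alpha_0>0$ or $1\notin I$.*

*(c) If $N_n\to\infty$, at any rate, then $\tilde\alpha_n$ and $\tilde\gamma_n$ differ by $o_p(n^{-1/2})$ from their versions with $N=\infty$.*

We reject when $J_n$ exceeds the $1-\beta$ quantile of $\chi^2_{|I|}$. For fixed finite $N$ with $\Xi_N>0$, the test based on lags $2,\dots,K$ thus has asymptotic level $\beta$ throughout the barycentric model. For $N_*=\infty$, nonsingularity remains a hypothesis. When it holds, (c) shows that the sampled and full-data tests agree with probability tending to one. They therefore have the same limiting power against all contiguous alternatives.

The next result concerns fixed alternatives.

**Proposition 4.1.** *Let $(Q_i)$ be any stationary ergodic sequence in $\mathcal T$ that is not almost surely constant, and let Assumption 3.2 hold. Then $\tilde\gamma_n$ converges in probability to a constant $\gamma_{N_*}$, and $J_n\to_p\infty$ if $(\gamma_{N_*})_I\ne0$. Moreover, $\gamma_N\to\gamma_\infty$. Hence, if $(\gamma_\infty)_I\ne0$, the test is consistent for every sufficiently large fixed $N$ and for every $N_n\to\infty$.*

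### 4.3 Observed Maps and Sample Splitting

We return to the setting of DJLS, where the $T_i$ are observed and $\alpha_0$ may have either sign. Their two unconstrained least squares estimators, based on the first $f_n$ maps, are
$$\hat\alpha_\pm=\sum_{i\le f_n}\langle S_i^+,S_{i-1}^\pm\rangle\Big/\sum_{i\le f_n}\|S_{i-1}^\pm\|_2^2 .$$
They retain the one with the smaller residual sum of squares. The denominators agree by Lemma 2.1, so their estimator is $\hat\alpha=h(\hat\alpha_+,\hat\alpha_-)$, where $h(x,y)=x$ if $|x|\ge|y|$ and $h(x,y)=y$ otherwise.

From the last $l_n$ residuals $\hat e_i=T_i\circ[\hat\alpha\odot T_{i-1}]^{-1}-\mathrm{id}$, form
$$\hat\gamma(k)=l_n^{-1}\sum\langle\hat e_i,\hat e_{i-k}\rangle,\qquad \hat\gamma=(\hat\gamma(k))_{k=1}^K,\qquad \hat\rho=\hat\gamma/\hat\gamma(0).$$
On the asymptotically negligible event $|\hat\alpha|>1$, any definition may be used. As in DJLS, let $f_n,l_n\le n$ tend to infinity, with
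$$l_n/f_n\to k_{ra}<\infty,\qquad \max(0,f_n+l_n-n)/f_n\to k_{ov}.$$

Put $\sigma_1^2=\mathbb E\|e_i\|_2^2$, $\sigma_2^4=\mathbb E\langle e_i,e_{i-1}\rangle^2$, and
$$\Lambda_i=(\langle e_i,e_{i-k}\rangle)_{k=1}^K,\qquad m_i^\pm=\Xi^{-1}\langle T_i-A_i,S_{i-1}^\pm\rangle,\qquad D^\pm=\big(\mathbb E\langle S^\pm_{i-1}\circ A_i^{-1},e_{i-k}\rangle\big)_{k=1}^K .$$
Let $(\Gamma,\zeta_+,\zeta_-)$ be centered Gaussian with, for signs $s,t$,
$$\operatorname{Var}\Gamma=\mathbb E\Lambda_i\Lambda_i^\top,\qquad \mathbb E\Gamma\zeta_s=k_{ov}\mathbb E\Lambda_im_i^s,\qquad \mathbb E\zeta_s\zeta_t=k_{ra}\mathbb Em_i^sm_i^t .$$
By the *i.i.d. case* we mean the solution in Proposition 3.1(i). There $\operatorname{Var}\Gamma=\sigma_2^4I_K$ and $\sigma_2>0$.

**Theorem 4.2.** *Let Assumption 3.1 hold, with $K$ fixed and $(f_n,l_n)$ as above.*

*(a) If $\alpha_0\ne0$, put $s=s(\alpha_0)$, $M_1=-D^s$, $M_2=\mathbb E\Lambda_im_i^s$ and $v=\mathbb E(m_i^s)^2$. Then*
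$$\sqrt{l_n}\,\hat\rho\to_d\mathcal N\Big(0,\ \sigma_1^{-4}\big\{\operatorname{Var}\Gamma+k_{ov}(M_1M_2^\top+M_2M_1^\top)+k_{ra}vM_1M_1^\top\big\}\Big).$$

*(b) If $\alpha_0=0$, then with $\zeta=h(\zeta_+,\zeta_-)$,*
$$\sqrt{l_n}\,\hat\rho\to_d\sigma_1^{-2}\big(\Gamma-\zeta D^{s(\zeta)}\big).$$
*In the i.i.d. case with $k_{ra}>0$, the first coordinate of this limit has strictly negative mean.*

*(c) In the i.i.d. case, let $f_n=l_n=n$ and $K\ge2$, and suppose $D^{s(\alpha_0)}\neq0$, as is always true at $\alpha_0=0$. Let $\hat\Pi$ project onto the orthogonal complement of*
$$\hat D=\Big(n^{-1}\sum_i\big\langle S_{i-1}^{s(\hat\alpha)}\circ[\hat\alpha\odot T_{i-1}]^{-1},\hat e_{i-k}\big\rangle\Big)_{k=1}^K,$$
*and put $\hat\sigma_2^4=n^{-1}\sum_i\langle\hat e_i,\hat e_{i-1}\rangle^2$. Then $n|\hat\Pi\hat\gamma|^2/\hat\sigma_2^4\to_d\chi^2_{K-1}$.*

**Remark 4.1.** In the i.i.d. case, part (a) is the conclusion of Theorems 4.1 and 4.2 of DJLS. For continuously differentiable maps, their derivative $g_i(\alpha_0,\cdot)$ equals $-T_{\epsilon_i}'\cdot(S_{i-1}^s\circ A_i^{-1})$, and $\mathbb ET'_{\epsilon_i}=1$ almost everywhere. The two definitions of $M_1$ therefore agree. We correct two apparent misprints: the score in their $M_2$ should be dated one period earlier, and the square in their $\hat\sigma_2^4$ belongs inside the sum. Part (b) shows that their centered normal limit does not extend to $\alpha_0=0$. The projection in (c) follows the classical treatment of residual autocorrelations by Box and Pierce (1970).

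The sample-splitting test of DJLS takes $f_n=\lfloor n/2\rfloor$ and $l_n=n$, and compares $n|\hat\gamma|^2/\hat\sigma_2^4$ with $\chi_K^2$. It is justified by the identity
$$M_2=-vM_1.\tag{8}$$

**Proposition 4.2.** *Let $K=1$, $c=1/10$ and*
$$e_i(x)=c(a_i\sin\pi x+b_i\sin2\pi x),$$
*where the pairs $(a_i,b_i)$ are i.i.d. and equal $(1,-1)$, $(-1,-1)$, $(0,1)$ with probabilities $\frac14,\frac14,\frac12$. For all sufficiently small $\alpha_0>0$, the following hold.*

*(i) Identity (8) fails. The sample-splitting statistic converges in law to $\lambda\chi^2_1$, where $\lambda=1+\pi\alpha_0/25+O(\alpha_0^2)>1$.*

*(ii) The limiting variance of $\sqrt n\,\hat\gamma(1)$, with known barycenter and $f_n=l_n=n$, exceeds $\Sigma_\infty$ by $\pi^2c^6\alpha_0^2/16+O(\alpha_0^3)>0$.*

The distortion in (i) is small in this example, which is compatible with the numerical evidence in DJLS. Neither Theorem 4.1 nor Theorem 4.2(c) uses (8).

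## Appendix: Proofs

We use the mean ergodic theorem for bounded variables in a separable Banach space, and three further standard results.

- **Rosenthal's inequality** (Hall and Heyde, 1980, Theorem 2.12). Martingale differences $x_i$ satisfy $\mathbb E(\sum x_i)^4\le C\,\mathbb E\{\sum\mathbb E(x_i^2\mid\text{past})\}^2+C\sum\mathbb Ex_i^4$.
- **The martingale central limit theorem** (ibid., Corollary 3.1 and the remarks following it). If the entries of a martingale difference array are bounded by constants tending to zero, and the summed conditional variances converge in probability to a constant $\sigma^2$, then the row sums converge in law to $\mathcal N(0,\sigma^2)$.
- **Kolmogorov's criterion** (Billingsley, 1968, Theorem 12.3). Continuous processes with $G_n(0)=0$ and $\mathbb E|G_n(y)-G_n(x)|^4\le C|y-x|^2$ are tight in $C[0,1]$.

Adding a bounded number of terms to a sum does not affect any limit below, so we do this without comment.

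### A.1 Proofs of Lemmas 2.1 and 2.2

For Lemma 2.1, $T(x)>x$ is equivalent to $x>T^{-1}(x)$, and likewise for equality. Write $S=S^+$. Then $S^-\circ T=S$, $\int S^2dS=0$ and $\int xS\,dS=-\frac12\|S\|_2^2$. Substituting $y=T(x)$ gives $\|S^-\|_2^2=\int S^2(dx+dS)=\|S\|_2^2$ and
$$\langle\mathrm{id},S^-\rangle=\int(x+S)S\,(dx+dS)=\langle\mathrm{id},S\rangle+\tfrac12\|S\|_2^2 .$$

For Lemma 2.2, the variation bound and (1) follow from the substitution $x=p(u)$. Inversion preserves the $L_1$ distance on $\mathcal T$, because this distance is the area between two graphs. Hence
$$\|z\circ p_1'^{-1}-z\circ p_2'^{-1}\|_1=\|p_1'\circ z^{-1}-p_2'\circ z^{-1}\|_1\le\|p_1'-p_2'\|_\infty .\tag{9}$$
Changing the three arguments of $W$ one at a time proves (2). ∎

### A.2 Proof of Proposition 3.1

(i) We first work with all nondecreasing maps of $[0,1]$ that fix the endpoints, using generalized inverses. Modulo null sets, this space is complete in $L_1$. Let $\phi_i(t)=T_{\epsilon_i}\circ[\alpha_0\odot t]$. Monotonicity gives $\mathbb E|T_{\epsilon_i}(x)-T_{\epsilon_i}(y)|=|x-y|$. Thus the sufficient condition of Zhu and Müller (2023, Section 3.1) holds with constant one:
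$$\mathbb E\|\phi_i(t)-\phi_i(t')\|_1=|\alpha_0|\,\|t-t'\|_1 .$$
After $m$ iterations the factor is $|\alpha_0|^m$, which is the contraction condition of DJLS.

As in Wu and Shao (2004), the backward iterates $\phi_i\circ\dots\circ\phi_{i-m}(\mathrm{id})$ have summable expected increments and converge almost surely. The limit $T_i$ is a causal stationary solution, hence ergodic. The same contraction shows that two causal stationary solutions coincide.

It remains to check that $T_i\in\mathcal T$. It is strictly increasing because $A_i$ and $T_{\epsilon_i}$ are. Let $j(t)$ be the sum of the jumps of $t$, including those at the endpoints. Each jump of $A_i$ from $a$ to $b$ produces a jump of $T_i$ with conditional mean $b-a$, and $T_i$ has no other jumps. So $\mathbb Ej(T_i)=\mathbb Ej(A_i)$. For $\alpha_0\ge0$ this equals $\alpha_0\mathbb Ej(T_{i-1})$, and it vanishes by stationarity. For $\alpha_0<0$ it vanishes because the inverse of a strictly increasing map is continuous. Finally, $\Xi=0$ would force $T_{\epsilon_i}=\mathrm{id}$ almost surely.

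(ii) Assumption 3.1 gives $\mathbb ES_i^+=\alpha_0\mathbb ES_i^{s(\alpha_0)}$. If $\alpha_0\ge0$, then $\mathbb ES_i^+=0$. If $\alpha_0<0$ and $\mathbb ES_i^+=0$, then also $\mathbb ES_i^-=0$. Lemma 2.1 then gives $\Xi=0$, a contradiction. ∎

### A.3 Preliminaries for sampled data

Realize the samples as $Q_i(U_{i,l})$ and $Q_i(U'_{i,l})$, $l\le N$. Here $U_i=(U_{i,l})_{l\ge1}$ and $U_i'=(U'_{i,l})_{l\ge1}$ consist of independent uniform variables, independent of the $Q_j$. The sequence $(Q_i,U_i,U_i')$ is stationary and ergodic, and it serves for every $N$.

**Averages.** As $N\to\infty$, both $Y_i$ and $Z_i$ converge uniformly to $Q_i$ almost surely, by the Glivenko–Cantelli theorem and the uniform continuity of $Q_i$. By (2), (3) and bounded convergence, $q,r_i,W_{i,k},w_k,D_k$ and $\psi_{i,k}$ converge to their values at $N=\infty$.

Let $x_i^{(N)}$ be any uniformly bounded stationary functional with this convergence property, with values in $\mathbb R$ or $C[0,1]$. Then
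$$n^{-1}\sum_ix_i^{(N_n)}-\mathbb Ex_0^{(N_n)}\to_p0,\qquad \mathbb Ex_0^{(N_n)}\to\mathbb Ex_0^{(N_*)}.\tag{10}$$
Indeed, the ergodic theorem applies at $N_*$, and $\mathbb E\|x_0^{(N_n)}-x_0^{(N_*)}\|\to0$.

**Conditional means.** For finite $N$, the value $B_i(j/(N+1))$ is the integral of $Q_i$ against the $\mathrm{Beta}(j,N+1-j)$ law. Thus $B_i$ is a fixed linear transform of $Q_i$. Since $\alpha_0\ge0$, we have $\mathbb E(Q_i\mid\mathcal F_{i-1})=(1-\alpha_0)Q+\alpha_0Q_{i-1}$. Therefore, for every $N$,
$$\mathbb E(B_i\mid\mathcal F_{i-1})=(1-\alpha_0)q+\alpha_0B_{i-1}.\tag{11}$$
With $u_i=B_i-\mathbb E(B_i\mid\mathcal F_{i-1})$ and $\eta_i=Y_i-B_i$, this gives
$$r_i=u_i+\eta_i-\alpha_0\eta_{i-1}.$$

Let $\mathcal G_i=\sigma(Q_j,U_j',U_{j-1}:j\le i)$. Each of $u_i,\eta_i,\eta_{i-1}$ has conditional mean zero given $\mathcal G_{i-1}$. For deterministic $\theta$, the function $W_{i,k}(\theta)$ is $\mathcal G_{i-1}$-measurable, while $r_i$ is $\mathcal G_{i+1}$-measurable. If real variables $x_i$ are $\mathcal G_{i+1}$-measurable and $\mathbb E(x_i\mid\mathcal G_{i-1})=0$, they are uncorrelated beyond lag one, so
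$$\mathbb E\Big(\sum_ix_i\Big)^2\le3\sum_i\mathbb Ex_i^2 .\tag{12}$$

**Lemma A.1.** *Let $G_n=\sqrt n(\bar Y\circ q^{-1}-\mathrm{id})$. For each $\varepsilon>0$ there are finitely many Lipschitz functions $g_j$, vanishing at $0$ and $1$, such that*
$$\limsup_n\mathbb P\big(\min_j\|G_n-g_j\|_\infty>\varepsilon\big)\le\varepsilon .$$
*The same holds with $\bar Z$ in place of $\bar Y$.*

*Proof.* We adapt the classical moment argument for empirical distribution functions. Fix $x<y$ and put $t=y-x$. Let $\delta_i,\delta_i^0\in[0,1]$ be the increments over $[x,y]$ of $Y_i\circ q^{-1}$ and $B_i\circ q^{-1}$. Both have mean $t$.

By (11), the variables $\nu_i=\delta_i^0-(1-\alpha_0)t-\alpha_0\delta^0_{i-1}$ are martingale differences, with $|\nu_i|\le1$ and $\mathbb E(\nu_i^2\mid\mathcal F_{i-1})\le t+\delta_{i-1}^0$. Also,
$$(1-\alpha_0)\sum_{i=1}^n(\delta_i^0-t)=\sum_{i=1}^n\nu_i+\alpha_0(\delta_0^0-\delta_n^0).$$
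Taking second moments yields $\mathbb E(\sum\delta_i^0)^2\le C(n^2t^2+nt)$. Rosenthal's inequality then gives a bound of the same form for $\mathbb E\{\sum(\delta_i^0-t)\}^4$.

Given all the $Q_j$, the variables $\delta_i-\delta_i^0$ are independent, centered and bounded by one, with variance at most $\delta_i^0$. A second application of Rosenthal's inequality gives, uniformly in $N$,
$$\mathbb E|G_n(y)-G_n(x)|^4\le C(t^2+t/n).$$

Let $G_n^*$ interpolate $G_n$ linearly on the grid $\{j/n\}$. Then $\mathbb E|G_n^*(y)-G_n^*(x)|^4\le Ct^2$ for grid points and for points in a common cell, hence for all $x,y$. So $(G_n^*)$ is tight. Since $\bar Y\circ q^{-1}$ is monotone,
$$\|G_n-G_n^*\|_\infty\le n^{-1/2}+\max_j|G_n(j/n)-G_n((j-1)/n)| .$$
The maximum has fourth moment $O(1/n)$. Finally, Lipschitz functions are dense among the continuous functions vanishing at both endpoints, so every compact set of the latter has a finite net of the required form. ∎

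**Lemma A.2.** *Suppose that real random functions $R_n$ satisfy*
$$|R_n(\theta)-R_n(\theta')|\le C\sqrt n\|\theta-\theta'\|,\qquad \mathbb ER_n(\theta)^2\le C\|\theta-\theta_0\|^2,$$
*where $\theta_0$ may depend on $n$. Suppose that for each $\varepsilon>0$ there are finitely many deterministic sequences $\theta_{n,j}$ with $\|\theta_{n,j}-\theta_0\|\to0$ and*
$$\limsup_n\mathbb P\big(\sqrt n\min_j\|\hat\theta-\theta_{n,j}\|>\varepsilon\big)\le\varepsilon .$$
*Then $R_n(\hat\theta)\to_p0$.*

*Proof.* Outside the displayed event, $|R_n(\hat\theta)|\le C\varepsilon+\max_j|R_n(\theta_{n,j})|$. The maximum tends to zero in $L_2$. ∎

### A.4 Proofs of Theorems 3.1 and 4.1

**Step 1: estimated integrators.** Use the norm $\|(a,p)\|=|a|+\|p\|_\infty$. By (2),
$$\|W_{i,k}(\theta)-W_{i,k}(\theta')\|_\infty\le2\|\theta-\theta'\|.\tag{13}$$
Since $\mathrm{TV}(r_i)\le2$, it follows from (3), (12) and (13) that
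$$R_n(\theta)=n^{-1/2}\sum_i\int r_i\,d\{W_{i,k}(\theta)-W_{i,k}\}$$
satisfies the two bounds in Lemma A.2.

Let $\hat\theta=(\hat a,\bar Z)$, where $\hat a\in[0,1]$ and $\hat a-\alpha_0=O_p(n^{-1/2})$. Approximate $\hat a$ by a finite grid of mesh $\varepsilon/\sqrt n$ around $\alpha_0$. Approximate $\bar Z$ by the maps $(\mathrm{id}+g_j/\sqrt n)\circ q$ from Lemma A.1. These belong to $\mathcal T$ for large $n$, because the $g_j$ are Lipschitz. Lemma A.2 gives $R_n(\hat\theta)\to_p0$.

**Step 2: estimated centering.** Let $H_n=n^{-1}\sum_iW_{i,k}(\hat\theta)-w_k$. Then $\mathrm{TV}(H_n)\le2$, and $\|H_n\|_\infty\to_p0$ by (10) and (13). As in the delta method for Stieltjes integrals (Gill, 1989), (3) gives, for every $j$,
$$\Big|\int\sqrt n(\bar Y-q)\,dH_n\Big|\le2\|G_n-g_j\|_\infty+\mathrm{TV}(g_j)\|H_n\|_\infty .$$
By Lemma A.1, the left side is $o_p(1)$.

Put $r_i^\circ=r_i-(1-\alpha_0)(\bar Y-q)$, and note that
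$$\sum_{i=1}^nr_i=n(1-\alpha_0)(\bar Y-q)+\alpha_0(Y_n-Y_0).$$
Together with Step 1, this shows that for $0\le k\le K$,
$$\frac1{\sqrt n}\sum_i\int r_i^\circ\,dW_{i,k}(\hat\theta)=\frac1{\sqrt n}\sum_i\int r_i\,d(W_{i,k}-w_k)+o_p(1).\tag{14}$$

**Step 3: linear expansions.** Let $\tilde D_k=n^{-1}\sum_i\int(Y_{i-1}-\bar Y)\,d\tilde W_{i,k}$. The function $W_{i,0}(a,p)$ does not depend on $a$, so $\tilde D_0-D_0\to_p0$ by (3), (10) and (13). By (5),
$$\tilde D_0(\tilde\alpha_n-\alpha_0)=n^{-1}\sum_i\int r_i^\circ\,dW_{i,0}(\alpha_0,\bar Z).$$
Since $D_0\to\Xi_{N_*}>0$, equation (14) with $\hat a=\alpha_0$ proves the expansion in Theorem 3.1. By (12), $\tilde\alpha_n-\alpha_0=O_p(n^{-1/2})$.

We may now apply (14) with $\hat\theta=\tilde\theta$, and we obtain $\tilde D_k-D_k\to_p0$ for all $k$ as before. Because $\tilde r_i=r_i^\circ-(\tilde\alpha_n-\alpha_0)(Y_{i-1}-\bar Y)$,
$$\sqrt n\,\tilde\gamma_n=n^{-1/2}\sum_i\psi_i+o_p(1).\tag{15}$$

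**Step 4: limit laws.** Inequality (12) applies to $\psi_{i,k}^{(N_n)}-\psi_{i,k}^{(N_*)}$, whose second moment tends to zero. We can therefore replace $N_n$ by $N_*$ on the right side of both expansions. This proves Theorem 4.1(c).

At $N=N_*$, define
$$\xi_{i,k}=\int u_i\,dV_{i,k}+\int\eta_{i-1}\,d(V_{i-1,k}-\alpha_0V_{i,k}).\tag{16}$$
These form a bounded, stationary, ergodic vector martingale difference sequence for $(\mathcal G_i)$. The difference
$$\psi_{i,k}-\xi_{i,k}=\int\eta_i\,dV_{i,k}-\int\eta_{i-1}\,dV_{i-1,k}$$
telescopes. The martingale central limit theorem thus gives joint asymptotic normality for $0\le k\le K$. The covariance matrix of the $\xi_{i,k}$ equals the long-run covariance of the $\psi_{i,k}$. As the latter are uncorrelated beyond lag one, we obtain (7) and the variance in Theorem 3.1.

By (3), (10), (13) and Step 3, the sample versions of the $\psi_i$ differ from the $\psi_i$ by $o_p(1)$, uniformly in $i$. Then (10) gives $\tilde\Sigma\to_p\Sigma_{N_*}$. This completes the proofs of Theorem 3.1, Theorem 4.1(a), and the first assertion of (b).

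**Step 5: nonsingularity.** Let $N<\infty$. Suppose $t^\top\Sigma_Nt=0$ for some nonzero $t\in\mathbb R^K$ supported on $I$, and put $V_i=\sum_kt_kV_{i,k}$. Let $\varphi_1,\dots,\varphi_N$ be the piecewise linear hat functions at the knots $j/(N+1)$, and let $\ell(V)=(\int\varphi_j\,dV)_{j=1}^N$.

Condition on $\mathcal G_{i-1}$ and $Q_i$. By (16), $\sum_kt_k\xi_{i,k}$ is then an affine function of $(X_{i-1,(j)})_{j\le N}$, with coefficient vector $\ell(V_{i-1})-\alpha_0\ell(V_i)$. These order statistics have full conditional support in the ordered simplex. Since the affine function vanishes almost surely, $\ell(V_{i-1})=\alpha_0\ell(V_i)$. Stationarity and $\alpha_0<1$ force $\ell(V_i)=0$ almost surely.

Let $\mathcal T_N\subset\mathcal T$ consist of the maps that are linear between the knots; it contains $q$. By (2) and (3), $\ell(V_i)$ is a continuous function of $(Z_{i-1},\dots,Z_{i-K-1})$. This vector has full support in $\mathcal T_N^{K+1}$, so the function vanishes identically. When every argument equals $q$, all the $W_{i,k}$ vanish. Hence $\ell(\sum_kt_kw_k)=0$.

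Let $L$ be the largest index with $t_L\ne0$, and choose $z\in\mathcal T_N$ with $z\ge q$ and $z\ne q$.

- If $\alpha_0>0$, set $Z_{i-L-1}=z$ and all other arguments equal to $q$. Then $W_{i,k}=0$ for $0\le k<L$, while $W_{i,L}=W[q,q,(1-\alpha_0)q+\alpha_0z]$ is nonincreasing and not constant.
- If $\alpha_0=0$ and $1\notin I$, then $L\ge2$. Set $Z_{i-L}=z$ and all other arguments equal to $q$. Again $W_{i,k}=0$ for $0\le k<L$, while $W_{i,L}=W[q,z,q]$ is nondecreasing and not constant.

In both cases $\ell(V_i)=t_L\ell(W_{i,L})$. This is nonzero because $\sum_j\varphi_j>0$ on $(0,1)$, a contradiction. ∎

### A.5 Proof of Proposition 4.1

Relations (3), (10) and (13) do not use the model. They give $\tilde\alpha_n\to_p\alpha_{N_*}^*$ and $\tilde\gamma_n\to_p\gamma_{N_*}$, where
$$\alpha_N^*=\Xi_N^{-1}\mathbb E\int(Y_i-q)(Z_{i-1}-q)\,dq,$$
$$\gamma_N(k)=\mathbb E\int\{Y_i-q-\alpha_N^*(Y_{i-1}-q)\}\,dW_{i,k}(a_N^*,q),$$
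and $a_N^*$ is $\alpha_N^*$ truncated to $[0,1]$. Convergence of $\gamma_N$ to $\gamma_\infty$ follows from (2), (3) and bounded convergence. The matrix $\tilde\Sigma$ is positive semidefinite and $O_p(1)$, and $J_n\ge n|\tilde\gamma_{n,I}|^2/\|\tilde\Sigma\|$. This proves consistency. ∎

### A.6 Proof of Theorem 4.2

First, $\sigma_1>0$. Otherwise $T_i=A_i$ almost surely, and Lemma 2.1 would give $\Xi=\alpha_0^2\Xi$.

The vectors $(\Lambda_i,m_i^+,m_i^-)$ are bounded, stationary, ergodic martingale differences. Apply the mean ergodic theorem to their conditional covariances on the two subsamples and on the overlap. The martingale central limit theorem then gives
$$\Big(l_n^{-1/2}\sum_{i>n-l_n}\Lambda_i,\ \ l_n^{1/2}f_n^{-1}\sum_{i\le f_n}(m_i^+,m_i^-)\Big)\to_d(\Gamma,\zeta_+,\zeta_-).\tag{17}$$
For $s=s(\alpha_0)$, and for both signs when $\alpha_0=0$,
$$\hat\alpha_s-\alpha_0=\frac{\Xi\sum_{i\le f_n}m_i^s}{\sum_{i\le f_n}\|S_{i-1}^+\|_2^2}.\tag{18}$$

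Put $\kappa=\mathbb E\langle S_i^+,S_i^-\rangle/\Xi$. By Lemma 2.1, $\kappa>0$, and $S_i^+\ne S_i^-$ whenever $T_i\ne\mathrm{id}$. Hence $2\Xi(1-\kappa)=\mathbb E\|S_i^+-S_i^-\|_2^2>0$, so $\kappa<1$.

If $\alpha_0\ne0$, the estimator of the other branch converges to $\kappa\alpha_0$. Thus $\hat\alpha=\hat\alpha_{s(\alpha_0)}$ with probability tending to one.

If $\alpha_0=0$, then $\sqrt{l_n}\,\hat\alpha\to_d\zeta$ jointly with (17). To see this, note that $h$ is continuous off $\{x=-y\ne0\}$. The Gaussian limit charges this set only if $m_i^+=-m_i^-$ almost surely. In that case (18) gives $\hat\alpha=\hat\alpha_+$, and $\zeta=\zeta_+$, so the convergence still holds.

Now put $\mathsf W_{i,k}(a)=W[a\odot T_{i-1},\,T_{i-k},\,a\odot T_{i-k-1}]$. By (2), this is $2$-Lipschitz in $a$ for the supremum norm. If $\alpha_0=0$ or $s(a)=s(\alpha_0)$, then
$$T_i-[a\odot T_{i-1}]=T_i-A_i-(a-\alpha_0)S_{i-1}^{s(a)}.$$
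By (1), with probability tending to one,
$$\langle\hat e_i,\hat e_{i-k}\rangle=\int(T_i-A_i)\,d\mathsf W_{i,k}(\hat\alpha)-(\hat\alpha-\alpha_0)\int S_{i-1}^{s(\hat\alpha)}\,d\mathsf W_{i,k}(\hat\alpha).$$

With a deterministic $a$ in place of $\hat\alpha$, the first integral is a martingale difference. By (3), Lemma A.2 applies with $l_n$ in place of $n$. It allows us to replace $\hat\alpha$ by $\alpha_0$ in the normalized sum of these integrals, and each integral then equals the $k$th coordinate of $\Lambda_i$. By (3) and the ergodic theorem, the average of the second integrals is the $k$th coordinate of $D^{s(\hat\alpha)}$, up to $o_p(1)$. Therefore
$$\sqrt{l_n}\,\hat\gamma=l_n^{-1/2}\sum_{i>n-l_n}\Lambda_i-\sqrt{l_n}(\hat\alpha-\alpha_0)D^{s(\hat\alpha)}+o_p(1).\tag{19}$$

By (9), $\|\hat e_i-e_i\|_1\le|\hat\alpha-\alpha_0|$. Hence $\hat\gamma(0)\to_p\sigma_1^2$ and, when $l_n=n$, $\hat\sigma_2^4\to_p\sigma_2^4$. Since $x\mapsto xD^{s(x)}$ is continuous, the limits in (a) and (b) follow.

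In the i.i.d. case with $\alpha_0=0$, we have $D^+=(\sigma_1^2,0,\dots,0)^\top$ and $D^-=\kappa D^+$. The variable $\zeta$ is symmetric, so the first coordinate of the limit has mean $-\frac12(1-\kappa)\mathbb E|\zeta|$. This is negative when $k_{ra}>0$, because $|\zeta|\ge|\zeta_+|$ and $\operatorname{Var}\zeta_+=k_{ra}\sigma_2^4/\sigma_1^4$.

For (c), we showed that $\hat D=D^{s(\hat\alpha)}+o_p(1)$. Thus $\hat\Pi$ converges in probability to the projection $\Pi$ of rank $K-1$ that annihilates $D^{s(\alpha_0)}$. At $\alpha_0=0$ this uses the fact that $D^+$ and $D^-$ are nonzero and parallel. By (19), $\sqrt n\,\hat\Pi\hat\gamma\to_d\Pi\Gamma$, and $\operatorname{Var}\Gamma=\sigma_2^4I_K$. ∎

### A.7 Proof of Proposition 4.2

The innovations have mean $\mathrm{id}$, and they lie in $\mathcal T$ because $|e_i'|\le3\pi c<1$. Write $\alpha=\alpha_0$, $S=S_0^+$, $m=m_1^+$, $D=D^+$ and $\Lambda=\langle e_1,e_0\rangle$. All remainders below are bounded deterministically and uniformly on $[0,1]$.

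From (4),
$$S=e_0+\alpha y+O(\alpha^2),\qquad y=(1+e_0')e_{-1},\qquad \mathbb E(y\mid e_0,e_1)=0 .$$
Hence $\Xi=\sigma_1^2+O(\alpha^2)$. Since $A_1=\mathrm{id}+\alpha S$ and $\mathrm{TV}(S)\le2$, Taylor expansion and integration by parts give
$$D=\mathbb E\int S\,(e_0\circ A_1)\,dA_1=\mathbb E\Big\{\langle S,e_0\rangle+\frac\alpha2\langle S^2,e_0'\rangle\Big\}+O(\alpha^2)=\sigma_1^2+O(\alpha^2),$$
where we used $\langle e_0^2,e_0'\rangle=0$. As $m=\Xi^{-1}\langle e_1\circ A_1,S\rangle$, it follows that
$$Dm=\Lambda+\alpha\Delta+O(\alpha^2),\qquad \Delta=\langle e_1,y\rangle+\langle e_1',e_0^2\rangle .\tag{20}$$

Direct integration gives
$$\Lambda=\frac{c^2}2(a_1a_0+b_1b_0),\qquad \langle e_1',e_0^2\rangle=\frac{\pi c^3}2(a_1a_0b_0-b_1a_0^2).$$
We have $\mathbb Ea_i^2=\frac12$, $\mathbb Eb_i^2=1$, $\mathbb Ea_ib_i=0$ and $\mathbb Ea_i^2b_i=-\frac12$. Consequently
$$\sigma_2^4=\frac{5c^4}{16},\qquad \mathbb E\Lambda\Delta=\frac{\pi c^5}{16},\qquad \mathbb E(\Delta\mid e_1)=\langle e_1',\mathbb Ee_0^2\rangle=-\frac{\pi c^3b_1}4 .$$

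(i) By (20),
$$M_2+vM_1=\mathbb E\{m(\Lambda-Dm)\}=-\alpha\,\sigma_1^{-2}\,\mathbb E\Lambda\Delta+O(\alpha^2),$$
which is nonzero for small $\alpha>0$. Theorem 4.2(a), with $k_{ov}=1$ and $k_{ra}=2$, gives
$$\lambda\sigma_2^4=\mathbb E\{\Lambda^2-2\Lambda Dm+2(Dm)^2\}=\sigma_2^4+2\alpha\,\mathbb E\Lambda\Delta+O(\alpha^2).$$
Thus $\lambda=1+2\pi c\alpha/5+O(\alpha^2)$, as claimed.

(ii) With known barycenter, the limiting variance is
$$\mathbb E(\Lambda-Dm)^2=\alpha^2\mathbb E\Delta^2+O(\alpha^3).$$
For $N=\infty$, the substitution $x=Q(u)$ in (6) reduces the calculation to $Q=\mathrm{id}$. Then $r_1=e_1\circ A_1$ and
$$w_1(x)=\mathbb E\int_0^{A_1(x)}e_0(z)\,dz=\alpha\,\mathbb Ee_0(x)^2+O(\alpha^2).$$
By (3) and integration by parts, $\int r_1\,dw_1=-\alpha\mathbb E(\Delta\mid e_1)+O(\alpha^2)$. Therefore
$$\psi_{1,1}=\Lambda-Dm-\int r_1\,dw_1=-\alpha\{\Delta-\mathbb E(\Delta\mid e_1)\}+O(\alpha^2).$$
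For $N=\infty$ the $\psi_{i,1}$ are martingale differences, so $\Sigma_\infty=\alpha^2(\mathbb E\Delta^2-\pi^2c^6/16)+O(\alpha^3)$. ∎
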